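# A short analysis of the parameterized extended shift-splitting preconditioner for nonsymmetric saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives short, self-contained proofs of the convergence theorem and of the main eigenvalue formula and bounds of Vakili, Ebadi and Vuik for the parameterized extended shift-splitting (PESS) method. The hypotheses and constants are theirs: the (1,1) block is positive definite, possibly nonsymmetric, and the $m\times n$ block $B$ has full column rank. The spectral results come from the real and imaginary parts of one scalar equation, with no estimates of complex square roots. One further clause of their spectral theorem says that the eigenvalues tend to $1/l$ as the shift $\beta$ tends to zero. An example shows that this clause can fail when the other shift $\alpha$ is positive. We prove that it holds for $\alpha=0$, and that for $\alpha>0$ exactly $2n$ of the $m+n$ eigenvalues have this limit.

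**KEYWORDS**

convergence, eigenvalue bounds, preconditioning, saddle point problem, shift-splitting

## 1 | INTRODUCTION

We study the linear system

$$
\mathfrak A X=b,\qquad \mathfrak A=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix},\tag{1}
$$

in which $A\in\mathbb R^{m\times m}$ has a positive definite symmetric part $H=\frac12(A+A^T)$, and $B\in\mathbb R^{m\times n}$ has rank $n\le m$. Applications and solvers are surveyed in [1].

Shift-splitting is due to Bai et al. [2]. Cao et al. applied it to saddle point problems, with one shift in [3] and two in [4]. Huang et al. weighted the matrix $\mathfrak A$ by $2$ in [5] and by a free parameter $l$ in [6]. Vakili et al. [7] then considered the PESS preconditioner

$$
\mathcal P_{PESS}=\Omega+l\mathfrak A,\qquad \Omega=\begin{pmatrix}\alpha P&0\\0&\beta Q\end{pmatrix},\tag{2}
$$

where $\alpha\ge0$, $\beta>0$, $l>0$, and $P,Q$ are symmetric positive definite. The assumptions in (1) and (2) are in force throughout. The two principal results of [7] are a spectral theorem and a convergence theorem, and we treat both.

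The spectral theorem [7, Theorem 3] is the harder one. Its proof extends that of [5, Theorem 5.1], and we know of no other. It solves a complex quadratic equation for an eigenvalue $\lambda$ of $\mathcal P_{PESS}^{-1}\mathfrak A$. A separate lemma expresses the square root of the discriminant by nested radicals, which are then estimated one at a time. We use the variable $\theta=1/\lambda-l$ instead. For $\alpha=0$ the equation for $\theta$ factors. For $\alpha>0$ a multiple $y$ of $\theta$ satisfies an equation $y+k/y=\beta a$ with $k>0$, whose real and imaginary parts give the two estimates required. Neither the lemma nor the nested radicals are needed.

The convergence theorem [7, Theorem 1] is prepared by two lemmas, on the positive stability of $\mathfrak A$ and of $\Omega^{-1}\mathfrak A$. The rest of its proof is referred to [6]. Ahmad and Khatun [8, Section 3] carry out this approach for a three-by-three block system. We need only one Rayleigh quotient and the observation that the hypothesis of the theorem forces $l>\frac12$.

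The ingredients have precedents. The reciprocal of $\theta$ occurs in [7, Lemma 2] and [8, Section 4]. The argument closest to ours is that of Salkuyeh et al. [9, Theorem 1]. For $l=\frac12$ and scalar shifts, they derive a relation of the same type as (14) below and take its real part to prove convergence. The positivity argument of Section 3 is the classical one behind Kellogg's lemma, which is applied to shift-splitting in [10]. What we add is the derivation of the results of [7], with their exact constants, by these means alone.

The limit $\lambda\to1/l$ as $\beta\to0_+$, also asserted in [7, Theorem 3], needs a qualification. For $\alpha>0$ it holds for the eigenvalue formula when the eigenvector is held fixed, but it can fail for the eigenvalues themselves. We prove the first version and give an exact replacement for the second.

Section 2 sets up the eigenvalue problem, Section 3 treats convergence, and Section 4 treats the spectrum. Section 5 gives the counterexample, and Section 6 concludes.

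## 2 | DESCRIPTION OF THE PESS METHOD AND ITS EIGENVALUE PROBLEM

Write $w=(u^T,v^T)^T$ with $u\in\mathbb C^m$ and $v\in\mathbb C^n$. The symmetric part of $\mathfrak A$ is $\operatorname{diag}(H,0)$, so

$$
\operatorname{Re}(w^*\mathfrak Aw)=u^*Hu.\tag{3}
$$

It follows that $\Omega+l\mathfrak A$ is nonsingular for all $\alpha,\beta\ge0$. Indeed, a null vector satisfies $w^*\Omega w+l\,u^*Hu=0$, so $u=0$. The first block row then gives $Bv=0$, so $v=0$. In particular $\mathfrak A$ is nonsingular.

The PESS iteration is

$$
X^{(j+1)}=\Gamma X^{(j)}+\mathcal P_{PESS}^{-1}b,\qquad \Gamma=I-\mathcal P_{PESS}^{-1}\mathfrak A .
$$

If the spectral radius $\rho(\Gamma)$ is less than one, it converges to the solution of (1) from every starting vector.

Since $\mathfrak A^{-1}\mathcal P_{PESS}=lI+\mathfrak A^{-1}\Omega$, the eigenpairs $(\lambda,w)$ of $\mathcal P_{PESS}^{-1}\mathfrak A$ are given by

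$$
\lambda=\frac1{l+\theta},\qquad \Omega w=\theta\,\mathfrak Aw,\qquad w\neq0.\tag{4}
$$

In block form,

$$
\alpha Pu=\theta(Au+Bv),\qquad \beta Qv=-\theta B^Tu.\tag{5}
$$

By the second equation, $u=0$ would imply $w=0$. Hence $u\ne0$, and we normalize so that $u^*u=1$.

## 3 | THE CONVERGENCE OF THE PESS ITERATION

The last assertion of the following theorem is [7, Theorem 1].

**Theorem 1.** *If $l>\frac12$, or if $l=\frac12$ and $\alpha>0$, then $\rho(\Gamma)<1$. In particular, the PESS iteration converges to the solution of (1) if $\alpha>0$ and*

$$
l>\max\left\{\frac12-\frac{\lambda_{\min}(\overline H)}{\rho(\overline{\mathfrak A})^2},\,0\right\},\qquad 
\overline{\mathfrak A}=\Omega^{-1}\mathfrak A,\quad \overline H=\tfrac12\bigl(\overline{\mathfrak A}+\overline{\mathfrak A}^T\bigr).\tag{6}
$$

*Proof.* By (4), $\theta=w^*\Omega w/w^*\mathfrak Aw$. The denominator has positive real part by (3). The numerator is nonnegative, and is positive if $\alpha>0$. In both cases of the theorem, therefore, $\operatorname{Re}(1/\lambda)=l+\operatorname{Re}\theta>\frac12$. This says that $|\lambda|^2<2\operatorname{Re}\lambda$, that is, $|1-\lambda|<1$.

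The (2,2) block of $\overline H$ is zero, so $\lambda_{\min}(\overline H)\le0$. Thus (6) implies $l>\frac12$. ∎

## 4 | THE SPECTRUM OF THE PESS PRECONDITIONED MATRIX

For a normalized eigenvector, put

$$
a=u^*Au,\qquad c=u^*BQ^{-1}B^Tu,\qquad d=u^*Pu .
$$

Let $a_{\min},a_{\max}$ be the extreme eigenvalues of $H$. Define $c_{\min},c_{\max}$ in the same way for $BQ^{-1}B^T$, and $d_{\min},d_{\max}$ for $P$. With $s=\rho\bigl(\frac12(A-A^T)\bigr)$, we have

$$
0<a_{\min}\le\operatorname{Re}a\le a_{\max},\quad |\operatorname{Im}a|\le s,\quad 0\le c_{\min}\le c\le c_{\max},\quad 0<d_{\min}\le d\le d_{\max}.\tag{7}
$$

Formulas (8), (9) and (10) below are formulas (17), (18) and (20) of [7, Theorem 3], with one misprint corrected (see Remark 1). The limits of the eigenvalues are determined in Theorem 3.

**Theorem 2.** *Let $(\lambda,w)$ be an eigenpair of $\mathcal P_{PESS}^{-1}\mathfrak A$ with $u^*u=1$.*

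*(i) Let $\alpha=0$. Then $1/l$ is an eigenvalue of $\mathcal P_{PESS}^{-1}\mathfrak A$. If $\lambda\ne1/l$, then*

$$
\begin{gathered}
\frac{c_{\min}(\beta a_{\min}+lc_{\min})}{(\beta a_{\max}+lc_{\max})^2+\beta^2s^2}\le\operatorname{Re}\lambda\le\frac{c_{\max}(\beta a_{\max}+lc_{\max})}{(\beta a_{\min}+lc_{\min})^2},\\[4pt]
|\operatorname{Im}\lambda|\le\frac{\beta s\,c_{\max}}{(\beta a_{\min}+lc_{\min})^2}.
\end{gathered}\tag{8}
$$

*(ii) Let $\alpha>0$ and $B^Tu\ne0$. Let $z$ be a square root of $\beta^2a^2-4\alpha\beta cd$, and put $D=\alpha\beta d+l\beta a+l^2c$. Then $\lambda$ is one of the numbers*

$$
\lambda_\pm=\frac1l+\frac{\pm z-\beta a-2\alpha\beta d/l}{2D},\tag{9}
$$

*and both of them satisfy*

$$
\left|\lambda_\pm-\frac1l\right|^2\le
\frac{\left(2\beta a_{\max}+2\alpha\beta d_{\max}/l\right)^2+\left(\beta s+\sqrt{\beta^2s^2+4\alpha\beta c_{\max}d_{\max}}\right)^2}{4\left(\alpha\beta d_{\min}+l\beta a_{\min}+l^2c_{\min}\right)^2}.\tag{10}
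$$

*Moreover, $\lambda_\pm\to1/l$ as $\beta\to0_+$ if $c$ stays bounded away from zero, and in particular if $u$ is held fixed in (9).*

*Proof.* Eliminating $v$ from (5) and multiplying by $\beta u^*$ gives

$$
c\theta^2-\beta a\theta+\alpha\beta d=0.\tag{11}
$$

(i) The matrix $\Omega$ is singular, so $\theta=0$ occurs in (4) and $1/l$ is an eigenvalue. If $\theta\ne0$, then (11) gives $c\theta=\beta a\neq0$. Hence

$$
\lambda=\frac{c}{\beta a+lc}=\frac{c\,(\beta\operatorname{Re}a+lc)-i\beta c\operatorname{Im}a}{(\beta\operatorname{Re}a+lc)^2+\beta^2(\operatorname{Im}a)^2},
$$

and (7) yields (8).

(ii) Here $k=\alpha\beta cd>0$ and $\operatorname{Re}D>0$. By (11), the number $y=c\theta$ is one of the two roots $\frac12(\beta a\mp z)$ of

$$
y^2-\beta ay+k=0.\tag{12}
$$

Also $(l+\theta)(lc\theta+\alpha\beta d)=\theta D$, because the two sides differ by $l$ times the left side of (11). Therefore

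$$
\frac1l-\lambda=\frac{\theta}{l(l+\theta)}=\frac{y+\alpha\beta d/l}{D},\tag{13}
$$

which is (9).

Now let $y=\xi+i\eta$ be either root of (12). It is nonzero, and division by $y$ gives

$$
y+\frac{k}{|y|^2}\,\bar y=\beta a.\tag{14}
$$

Take the real part of (14), and $\eta$ times the imaginary part:

$$
\xi\left(1+\frac{k}{|y|^2}\right)=\beta\operatorname{Re}a,\qquad 
\eta^2-\beta\eta\operatorname{Im}a=\frac{k\eta^2}{|y|^2}\le k .
$$

The first relation gives $0<\xi\le\beta a_{\max}$. The second gives $\eta^2-\beta s|\eta|\le k$, so $2|\eta|\le\beta s+\sqrt{\beta^2s^2+4k}$. Insert these two bounds, together with $|D|\ge\operatorname{Re}D$ and (7), into

$$
\left|\lambda_\pm-\frac1l\right|^2=\frac{(2\xi+2\alpha\beta d/l)^2+(2\eta)^2}{4|D|^2}.
$$

The result is (10). As $\beta\to0_+$, the same bounds show that the numerator tends to zero uniformly in $u$. Since $|D|\ge l^2c$, the last assertion follows. ∎

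*Remark 1.* In [7], the root $z$ is written out in real and imaginary parts. The choice of root only interchanges $\lambda_+$ and $\lambda_-$. Formula (18) of [7] prints $2\alpha\beta\operatorname{Re}a/l$ in place of $2\alpha\beta d/l$; formula (24) in its proof agrees with (9).

*Remark 2.* The bounds on $\xi$ and $\eta$ are an instance of the classical Bendixson–Hirsch bounds, for the matrix $\left(\begin{smallmatrix}\beta a&\sqrt k\\-\sqrt k&0\end{smallmatrix}\right)$, whose characteristic equation is (12). This explains the form of (10).

*Remark 3.* If $B^Tu=0$, then $c=0$ and (11) gives $\lambda=a/(\alpha d+la)$. This is the formula from which [7, Theorem 2] is read off using (7). For every eigenvalue and every $l>0$, the Rayleigh quotient in Section 3 gives $\operatorname{Re}\theta\ge0$, so $|\theta|<|l+\theta|$. This is the inclusion $|\lambda-1/l|<1/l$ of [7, Remark 2].

The eigenvector depends on $\beta$, so $c$ may tend to zero with $\beta$. The bound (10) does not settle the limit when $m>n$, because then $c_{\min}=0$ and its right side is at least $1/l^2$. It is simpler to set $\beta=0$ in the matrix. Then $\mathcal P_{PESS}/l$ is a constraint preconditioner, and the number $2n$ below is the multiplicity found by Keller et al. [11] in the symmetric case.

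**Theorem 3.** *Let $\beta\to0_+$ with all other data fixed, and count the eigenvalues of $\mathcal P_{PESS}^{-1}\mathfrak A$ with algebraic multiplicity. If $\alpha=0$, all of them tend to $1/l$. If $\alpha>0$, exactly $2n$ tend to $1/l$, and the other $m-n$ tend to limits different from $1/l$.*

*Proof.* By Section 2, $\mathcal P_{PESS}$ remains nonsingular at $\beta=0$. By continuity of eigenvalues and (4), it suffices to find the multiplicity of $\theta=0$ as a root of $\det(\Omega-\theta\mathfrak A)$ at $\beta=0$.

If $\alpha=0$, then $\Omega=0$ and the multiplicity is $m+n$. If $\alpha>0$, extract the factor $-\theta$ from each of the last $n$ rows and the last $n$ columns:

$$
\det(\Omega-\theta\mathfrak A)=\theta^{2n}\det\begin{pmatrix}\alpha P-\theta A&B\\-B^T&0\end{pmatrix}.
$$

At $\theta=0$ the last matrix has the form (1), with $\alpha P$ in place of $A$, so it is nonsingular. The multiplicity is therefore $2n$. ∎

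## 5 | AN EXAMPLE

The hypothesis $B^Tu\ne0$ of [7, Theorem 3] does not exclude the $m-n$ exceptional eigenvalues.

**Example 1.** Take $\alpha=l=1$, $P=I_2$, $Q=1$ and

$$
A=\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad\text{so that}\qquad
\Omega-\theta\mathfrak A=\begin{pmatrix}1-\theta&-\theta&-\theta\\ \theta&1-\theta&0\\ \theta&0&\beta\end{pmatrix}.
$$

For $\theta>1$, put

$$
r=\theta^2+(\theta-1)^2,\qquad \beta=\frac{\theta^2(\theta-1)}{r},\qquad w=\left(\theta-1,\ \theta,\ -\frac r\theta\right)^T .
$$

Multiplication shows that $(\Omega-\theta\mathfrak A)w=0$. Thus $w$ is an (unnormalized) eigenvector for $\lambda=1/(1+\theta)$, and $B^Tu=\theta-1\ne0$. As $\theta$ decreases to $1$, we have $\beta\to0_+$ and $\lambda\to\frac12$, whereas $1/l=1$.

## 6 | CONCLUSIONS

For a positive definite $A$ and a full column rank $B$, the substitution $\lambda=1/(l+\theta)$ reduces the convergence theorem of [7] to the sign of a real part. It reduces the eigenvalue formula and bounds of [7, Theorem 3] to the scalar equation (11), with no loss in the constants. The limit clause of that theorem requires a correction: the whole spectrum tends to $1/l$ as $\beta\to0_+$ if and only if $\alpha=0$ or $m=n$.

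## REFERENCES

1. Benzi M, Golub GH, Liesen J. Numerical solution of saddle point problems. Acta Numer. 2005;14:1–137.
2. Bai Z-Z, Yin J-F, Su Y-F. A shift-splitting preconditioner for non-Hermitian positive definite matrices. J Comput Math. 2006;24(4):539–52.
3. Cao Y, Du J, Niu Q. Shift-splitting preconditioners for saddle point problems. J Comput Appl Math. 2014;272:239–50.
4. Cao Y, Li S, Yao L-Q. A class of generalized shift-splitting preconditioners for nonsymmetric saddle point problems. Appl Math Lett. 2015;49:20–7.
5. Huang Z-G, Wang L-G, Xu Z, Cui J-J. A modified generalized shift-splitting preconditioner for nonsymmetric saddle point problems. Numer Algorithms. 2018;78:297–331. arXiv:1701.04157.
6. Huang Z-G, Wang L-G, Xu Z, Cui J-J. Parameterized generalized shift-splitting preconditioner for nonsymmetric saddle point problems. Comput Math Appl. 2018;75:349–73.
7. Vakili S, Ebadi G, Vuik C. A parameterized extended shift-splitting preconditioner for nonsymmetric saddle point problems. Numer Linear Algebra Appl. 2022;e2478. doi:10.1002/nla.2478.
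8. Ahmad SS, Khatun P. A robust parameterized enhanced shift-splitting preconditioner for three-by-three block saddle point problems. arXiv:2402.17357; 2024.
9. Salkuyeh DK, Masoudi M, Hezari D. A preconditioner based on the shift-splitting method for generalized saddle point problems. arXiv:1506.04661; 2015.
10. Wu S-L, Salkuyeh DK. A shift-splitting preconditioner for asymmetric saddle point problems. arXiv:2005.00195; 2020.
11. Keller C, Gould NIM, Wathen AJ. Constraint preconditioning for indefinite linear systems. SIAM J Matrix Anal Appl. 2000;21(4):1300–17.
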